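\documentclass[11pt,a4paper]{article}
\usepackage[textwidth=6.7in,textheight=24.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Gs}{\mathcal{G}}
\newcommand{\Ds}{\mathcal{D}}
\newcommand{\Ts}{\mathcal{T}}
\newcommand{\Rs}{\mathcal{R}}
\newcommand{\Cs}{\mathcal{C}}
\newcommand{\As}{\mathcal{A}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\pen}{pen}
\DeclareMathOperator{\crit}{crit}
\DeclareMathOperator{\sign}{sign}
\begin{document}
\title{Estimating the copula density as accurately as with the best transformation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
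\noindent Kernel estimators of a copula density are commonly computed after a transformation of the margins, usually the probit. Their accuracy depends on that transformation, and the best one depends on the unknown copula. In this paper, a single rank-based estimator is shown to compete with all transformations at once. For every copula density and every sample size, its mean $L_1$-error is at most a constant multiple of that of the best transformation kernel estimator, plus a term that accounts for the margins being unknown. The benchmark is optimised over all smooth increasing marginal transformations and all marginal bandwidths, and the constant depends only on the kernel and the dimension. No smoothness or boundedness is assumed, and no logarithmic factor is lost. The additional term disappears when the margins are known, and cannot be removed otherwise. As a consequence, the estimator adaptively attains the exact minimax rate, on the whole unit cube, over the copulas of smooth densities. These classes contain the Gaussian, Student, Clayton and Gumbel copulas, whose densities are unbounded.

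\medskip
\noindent\textbf{Keywords:} copula density; transformation kernel estimator; oracle inequality; unbounded density; ranks; minimax rate.
\end{abstract}

\section{Introduction}\label{sec:intro}

Consider a random vector in $\R^d$, $d\ge2$, with continuous marginal distribution functions $F_1,\dots,F_d$. Applying $F_j$ to its $j$th coordinate, for each $j$, produces a vector $U$ with uniform margins. The distribution $C$ of $U$ is the copula of the original vector (Sklar, 1959). It retains the features of the joint distribution that do not depend on the scales on which the variables are measured. This paper is about estimating the density $c$ of $C$ without a parametric model.

Ordinary smoothing methods are ill suited to this task. The support of $c$ is bounded, $c$ explodes in some corners for most of the familiar families, and $U$ is not observed. After early boundary corrections such as that of Gijbels and Mielniczuk (1990), the transformation method has become a standard remedy. Charpentier et al.\ (2007) proposed to give the data normal margins, to smooth on that scale, and to map the result back. Geenens, Charpentier and Paindaveine (2017) combined this probit transformation with local likelihood. They proved asymptotic normality at fixed interior points, devised a heuristic bandwidth rule, and reported large gains in simulations. Their estimator is the default of the package \texttt{kdecopula} (Nagler, 2018). Probit estimators were also used for vine copulas by Nagler and Czado (2016) and refined by Wen and Wu (2020).

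Nothing in the problem singles out the normal distribution, though. Any margins could be used, each choice gives another estimator, and the rate of convergence itself may depend on the choice. If the success of the method comes from smoothing on a good scale, then one would like to smooth on the \emph{best} scale. The question is whether the accuracy obtained on that scale can be reached without knowing the copula.

For ordinary density estimation, the choice of a transformation has been studied at least since Devroye and Gy\"orfi (1985, Chapter 9); see also Wand et al.\ (1991) and Ruppert and Cline (1994). There, the answer is negative. On the real line, a suitable transformation turns any positive density into a normal one and gives an $L_1$-error of order $n^{-2/5}$, whereas every genuine estimator converges arbitrarily slowly for some densities (Devroye and Gy\"orfi, 1985, Chapter 4). Positive results concern small families. One can compete with the best bandwidth (Devroye and Lugosi, 1997). One can also compete with the best Box--Cox or piecewise linear transformation, up to a remainder that grows with the complexity of the family (Devroye and Lugosi, 2001, Chapter 14). The latter is the closest precedent for the present work. For another infinite-dimensional smoothing parameter, the variable bandwidth, Devroye and Lugosi (2000) proved that tuning within a constant factor is impossible.

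For copula densities, the existing optimality theory keeps the scale fixed and mostly uses quadratic loss. Genest et al.\ (2009) and Autin et al.\ (2010) obtained rates for wavelet estimators of bounded copula densities in Besov spaces, adaptively up to logarithms in the second paper. Chagny et al.\ (2019) gave an oracle inequality for the bandwidth of a kernel estimator. Such results exclude tail dependence. Indeed, if $d=2$ and $c$ is square integrable, the Cauchy--Schwarz inequality gives $C([0,u]^2)=o(u)$. The $L_1$-norm, written $\|\cdot\|$ throughout, is always finite and is invariant under transformations. It is the loss used here.

The main result is that, for copula densities, the answer is positive. An estimator $\hat c$ is constructed from the ranks such that, for every $c$ and every sample size $n$,
\begin{equation}\label{eq:intro}
\E\|\hat c-c\|\le\Lambda\Big\{\inf_{G}\E\|\hat c_G-c\|+\omega_n(c)\Big\}.
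\end{equation}
Here $\hat c_G$ is the kernel estimator computed with margins $G$ from a genuine sample from $C$. The infimum is over all margins with positive densities, and $\Lambda$ depends only on $d$ and the kernel. The term $\omega_n(c)$ measures how much $c$ changes over the distance by which ranks misplace the observations. It is absent when the margins are known and is unavoidable when they are not.

Two facts make (\ref{eq:intro}) possible. First, a scale is good only if the transformed density is locally close to a polynomial. The margins of that density, which \emph{are} the transformation, are then locally close to polynomials too. A stability lemma shows that they can be replaced by those polynomials at the cost of a constant factor, even where they nearly vanish. Secondly, what remains to be chosen is a grid. Because $C$ has uniform margins, the cost of choosing among all grids can be kept below the stochastic error of the \emph{univariate} histograms on the best grid. The benchmark pays at least that much.

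Section \ref{sec:est} defines the benchmark and the estimator. Section \ref{sec:theory} states (\ref{eq:intro}), shows that its last term is needed, and derives minimax rates for unbounded copula densities. Section \ref{sec:ccl} discusses the scope of the results. The proofs are collected in the Appendix.

\section{Transformation estimators and a data-driven competitor}\label{sec:est}

\subsection{Arbitrary marginal transformations}

Let $X_1,\dots,X_n$ be the observations, and $U_i=(F_1(X_{i1}),\dots,F_d(X_{id}))$. Given univariate densities $g_1,\dots,g_d$ with distribution functions $G_1,\dots,G_d$, write $G(x)=(G_1(x_1),\dots,G_d(x_d))$, and let $G^{-1}$ be the vector of quantile functions. The vectors $S_i=G^{-1}(U_i)$ have density
\begin{equation}\label{eq:g}
g(x)=c(G(x))\prod_{j=1}^d g_j(x_j).
\end{equation}
Denote by $\Gs(c)$ the set of all densities (\ref{eq:g}), that is, of all densities on $\R^d$ with copula $C$. Let $\Ts$ be the set of those $G$ for which all the $g_j$ are positive. For $G\in\Ts$ and a kernel $K$ on $\R^d$, the transformation kernel estimator is
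\begin{equation}\label{eq:cG}
\hat c_G(u)=\frac{\hat g(G^{-1}(u))}{\prod_j g_j(G_j^{-1}(u_j))},\qquad \hat g(x)=\frac1n\sum_{i=1}^nK(x-S_i).
\end{equation}
No bandwidth appears because it is part of $G$. Taking $G_j(x)=\Phi(h_jx)$, with $\Phi$ the standard normal distribution function, gives the ideal probit estimator with bandwidths $h_1,\dots,h_d$. A change of variables shows that $\|\hat c_G-c\|=\|\hat g-g\|$. The benchmark is
\[
\Rs_n(c,K)=\inf_{G\in\Ts}\E\|\hat c_G-c\|.
\]
It is the risk of a statistician who observes the $U_i$, and who uses knowledge of $c$ to choose $G$ before seeing them.

The competitor is built in three steps. None of them involves $K$.

\subsection{Pseudo-observations}\label{sec:pseudo}

If $n<2(d+1)$, put $\hat c\equiv1$. Otherwise, let $M$ be the largest integer such that $N=M(M+1)-1$ satisfies $2(d+1)N\le n$. Then $N$ is of the same order as $n$. Form a training half and a validation half. Each half consists of $d$ reference groups and one working group, all of size $N$.

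For $k=1,\dots,2M$, put
\[
b_k=\min(k,\,2M+1-k),\qquad t_k=\frac{b_1+\dots+b_k}{N+1},
\]
and $t_0=0$, so that $t_M=1/2$ and $t_{2M}=1$. Within a half, let $W_{jk}$ be the $(b_1+\dots+b_k)$th smallest of the values $U_{ij}$ in the $j$th reference group, with $W_{j0}=0$ and $W_{j,2M}=1$. For each member $i$ of the working group and each $j$, draw independently
\[
Y_{ij}\ \text{ uniformly on }(t_{k-1},t_k],\qquad\text{where } k \text{ is such that } W_{j,k-1}<U_{ij}\le W_{jk}.
\]
The index $k$ can be read from the ranks of the data. Let $\mu$ and $\mu'$ be the empirical measures of the $Y_i$ in the training and validation halves.

\subsection{Local fits}

Fix an integer $p\ge0$. Take a polynomial $P$ on $\R^d$ and non-zero univariate polynomials $q_1,\dots,q_d$, all of degree at most $p$, and reals $a_1,\dots,a_d$. Put
\begin{equation}\label{eq:dict}
H_j(x)=a_j+\int_0^x|q_j|,\qquad f(u)=\frac{P(H^{-1}(u))}{\prod_j|q_j(H_j^{-1}(u_j))|},
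\end{equation}
with $f=0$ where the denominator vanishes. Let $\Ds_p$ be the set of these locally integrable functions $f$. Formula (\ref{eq:dict}) is the back-transformation in (\ref{eq:cG}), with polynomials in place of both the transformed density and its margins. Fitting it therefore amounts to fitting a density and a transformation together.

A dyadic interval of depth $\ell$ is an interval $((k-1)2^{-\ell},k2^{-\ell}]\subset(0,1]$. Only depths $\ell\le L=\lfloor\log_2N\rfloor$ are used. A \emph{cell} is a product $Q$ of $d$ dyadic intervals. Write $|Q|$ for its volume and $\|\cdot\|_Q$ for the $L_1$-norm on $Q$. For each cell, fix a sequence $\Ds_{p,Q}$ that is dense in $\Ds_p$ for $\|\cdot\|_Q$, and let
\[
\As_{p,Q}=\big\{Q\cap\{f>f'\}:f,f'\in\Ds_{p,Q}\big\},\qquad \delta_Q(f)=\sup_{A\in\As_{p,Q}}\Big|\int_Af-\mu(A)\Big|.
\]
The local fit $\hat f_{p,Q}$ is the first element of $\Ds_{p,Q}$ that minimises $\delta_Q$ to within $|Q|/n$. This is the minimum distance estimator of Yatracos (1985), applied on $Q$.

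\subsection{Grid choice}

A \emph{grid} $\pi$ is the set of cells formed from $d$ partitions $\pi_1,\dots,\pi_d$ of $(0,1]$ into dyadic intervals. For $\theta=(p,\pi)$ with $p\le n$, define
\[
\hat f_\theta=\sum_{Q\in\pi}\hat f_{p,Q}\ind_Q,\qquad \sigma(\pi)=\sum_{j=1}^d\sum_{I\in\pi_j}|I|^{1/2},\qquad \pen(\theta)=\frac{4^{d+1}}{\sqrt N}\,\{p+1+\sigma(\pi)\}.
\]
With $s_{\theta\theta'}=\sign(\hat f_\theta-\hat f_{\theta'})$, let $\hat\theta$ minimise
\[
\crit(\theta)=\max_{\theta'}\Big\{\Big|\int s_{\theta\theta'}\hat f_\theta-\int s_{\theta\theta'}\,d\mu'\Big|-\pen(\theta')\Big\}+\pen(\theta).
\]
Finally, fix a sequence that is dense in the set of all copula densities. The estimator $\hat c$ is its first element that minimises the $L_1$-distance to $\hat f_{\hat\theta}$ to within $1/n$. In particular, $\hat c$ is itself a copula density. When the margins are known, the $U_i$ can be used in place of the $Y_i$, and the resulting estimator is denoted by $\hat c^{\circ}$.

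The hold-out comparison follows Devroye and Lugosi (2001), in a penalised form akin to that of Baraud (2011). Selection among dyadic partitions is also classical (Donoho, 1997; Akakpo, 2012). Unlike the usual penalties, which count cells, $\sigma(\pi)$ charges each marginal interval the square root of its length, so that geometric refinement towards a point costs only a constant factor. Averaging $\hat c$ over the auxiliary draws and over the orderings of the sample gives a non-randomised, symmetric function of the ranks. By convexity, its risk is no larger.

\section{Theoretical properties}\label{sec:theory}

\begin{assumption}\label{ass:data}
The observations $X_1,\dots,X_n$ are i.i.d.\ in $\R^d$, $d\ge2$. Their margins are continuous and their copula has a density $c$.
\end{assumption}

\begin{assumption}\label{ass:K}
The kernel $K$ is bounded and almost everywhere continuous, with $\int K=1$ and $\int|x|^m|K(x)|\,dx<\infty$ for all $m\ge0$. For some $a>0$ and some integer $r\ge1$, its Fourier transform $\kappa$ satisfies $|1-\kappa(\xi)|\ge a\min(1,|\xi|^r)$ on $\R^d$.
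\end{assumption}

The condition on $\kappa$ holds with $r=2$ whenever $K\ge0$. Hence the Epanechnikov kernel and the Gaussian kernel with any fixed covariance matrix are admissible. The assumption is preserved when $K$ is replaced by $2K-K*K$, so that kernels of arbitrarily high order are admissible as well.

\subsection{Comparison with the best transformation}

Below, $J$ always denotes a unit interval $[k,k+1)$ with $k\in\mathbb Z$, and $Z$ denotes a product of $d$ such intervals. Let $v_n(t)=\min(t,\sqrt{t/n})$. For a density $g$ on $\R^d$, define
\[
B_p(g)=\sum_Z\min_{\deg P\le p}\|g-P\|_Z,\qquad V_n(g)=\sum_Zv_n\Big(\int_Zg\Big).
\]
These quantities play the roles of bias and stochastic error. No kernel estimator can do much better than their sum.

\begin{proposition}\label{prop:kernel}
Under Assumption \ref{ass:K}, there are an integer $p$ and a constant $\Lambda$, depending only on $d$ and $K$, with the following property. For every density $g$ and every $n$, the estimator $\hat g$ in (\ref{eq:cG}), computed from $n$ independent observations from $g$, satisfies
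\[
B_p(g)+V_n(g)\le\Lambda\,\E\|\hat g-g\|.
\]
\end{proposition}
\begin{proof} Given in the Appendix.\end{proof}

To describe the effect of ranking, let $c_j(u)\in L_1((0,1)^{d-1})$ be the section of $c$ obtained by setting its $j$th argument equal to $u$. Define
\[
\omega_n(c)=\sum_{j=1}^d\inf_f\Big\{\int_0^1\|c_j(u)-f(u)\|\,du+\int_{(0,1)}\sqrt{\frac{u(1-u)}n}\,\nu_f(du)\Big\}.
\]
The infimum is over the right-continuous curves $f:(0,1)\to L_1((0,1)^{d-1})$ of locally bounded variation, and $\nu_f$ is the variation measure of $f$. This is a weighted $K$-functional in the sense of Ditzian and Totik (1987). The weight is the standard deviation of the empirical distribution function.

\begin{proposition}\label{prop:upper}
Let $\rho_{n,p}(c)=\inf_{g\in\Gs(c)}\{B_p(g)+V_n(g)\}$. For each $p\ge0$ there is a constant $\Lambda$, depending only on $d$ and $p$, such that under Assumption \ref{ass:data}, for all $n$,
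\[
\E\|\hat c-c\|\le\Lambda\{\rho_{n,p}(c)+\omega_n(c)\}\qquad\text{and}\qquad\E\|\hat c^{\circ}-c\|\le\Lambda\,\rho_{n,p}(c).
\]
\end{proposition}
\begin{proof} Given in the Appendix.\end{proof}

Together, the two propositions yield the main result.

\begin{theorem}\label{thm:main}
For each kernel $K$ satisfying Assumption \ref{ass:K}, there is a constant $\Lambda$, depending only on $d$ and $K$, such that for every distribution satisfying Assumption \ref{ass:data} and every $n$,
\[
\E\|\hat c-c\|\le\Lambda\{\Rs_n(c,K)+\omega_n(c)\}\qquad\text{and}\qquad\E\|\hat c^{\circ}-c\|\le\Lambda\,\Rs_n(c,K).
\]
\end{theorem}
\begin{proof}
Take $p$ from Proposition \ref{prop:kernel}. As $\|\hat c_G-c\|=\|\hat g-g\|$, that proposition bounds $\rho_{n,p}(c)$ by a multiple of $\Rs_n(c,K)$. Now apply Proposition \ref{prop:upper}.
\end{proof}

The same estimator thus competes with every admissible kernel, every transformation and every set of marginal bandwidths. It is also consistent for every copula density. Indeed, stretching $c$ over $[0,m]^d$ with $m$ large shows that $\rho_{n,0}(c)\to0$, and $\omega_n(c)\to0$ because smooth functions are dense in $L_1$.

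The benchmark may be enlarged to include the fixed-bandwidth local log-linear estimator of Geenens et al.\ (2017), with any transformation. For the standard Gaussian kernel, that estimator replaces $\hat g$ by $\hat g^{(1)}=\hat g\exp(-|\nabla\log\hat g|^2/2)$ (Hjort and Jones, 1996). Since $\hat g^{(1)}\le\hat g$, one has $\|\hat g-\hat g^{(1)}\|=1-\int\hat g^{(1)}\le\|\hat g^{(1)}-g\|$. Hence $\|\hat g-g\|\le2\|\hat g^{(1)}-g\|$ for every sample.

\subsection{The price of unknown margins}

Suppose that $c$ is continuously differentiable inside the cube and that
\[
\sum_j\int\sqrt{u_j(1-u_j)}\,\Big|\frac{\partial c}{\partial u_j}(u)\Big|\,du<\infty.
\]
For $d=2$, this allows a gradient of order $(u_1+u_2)^{-2}$, as is typical under tail dependence. Then $\omega_n(c)=O(n^{-1/2})$. As $V_n(g)\ge n^{-1/2}$ for all $g$, this is $O(\Rs_n(c,K))$, and ranks cost nothing in terms of rates. For rapidly varying copula densities the situation is different.

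\begin{proposition}\label{prop:price}
Let $K$ satisfy Assumption \ref{ass:K}. There is a constant $\Lambda$, depending only on $d$ and $K$, such that for all integers $n$ and $2\le k\le\sqrt n$ one can find two distributions with continuous margins that have the following properties. Their copula densities both satisfy
\[
\Rs_n(c,K)\le\Lambda(k/n)^{1/(d+2)}\qquad\text{and}\qquad\omega_n(c)\le\Lambda k/\sqrt n.
\]
Yet every estimator of $c$ based on $X_1,\dots,X_n$ has mean $L_1$-error at least $k/(\Lambda\sqrt n)$ under one of the two distributions.
\end{proposition}
\begin{proof} Given in the Appendix.\end{proof}

When $k$ is of larger order than $n^{d/(2d+2)}$, the benchmark is negligible compared with $k/\sqrt n$. Therefore the term $\omega_n(c)$ in Theorem \ref{thm:main} cannot be dropped, nor multiplied by a sequence tending to zero, for any estimator whatsoever.

\subsection{Rates for unbounded copula densities}

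Smoothness conditions on $c$ refer to the uniform scale, which is as arbitrary as any other. A scale-free requirement is that $c$ be the copula density of \emph{some} smooth distribution. For $\beta>0$, let $s=\lfloor\beta\rfloor+1$, and let $\Delta_t^s$ be the difference operator of order $s$ and step $t\in\R^d$. Define $\Cs(\beta,R)$ as the set of copula densities $c$ for which some $g\in\Gs(c)$ satisfies
\[
\|\Delta^s_tg\|\le R|t|^\beta\quad\text{for all }t\in\R^d,\qquad\text{and}\qquad\int|x|^{d+1}g(x)\,dx\le R.
\]
The margins of $g$ are unknown, may vanish, and are unrelated to those of the data.

\begin{theorem}\label{thm:minimax}
Under Assumption \ref{ass:data}, for all $\beta,R>0$ there is a constant $\Lambda$, depending only on $d$, $\beta$ and $R$, such that for all $n$,
\[
\sup_{c\in\Cs(\beta,R)}\E\|\hat c-c\|\le\Lambda\,n^{-\beta/(2\beta+d)}.
\]
If $R$ is large enough, given $d$ and $\beta$, every estimator has maximal risk at least $\Lambda^{-1}n^{-\beta/(2\beta+d)}$ over $\Cs(\beta,R)$, even when the margins are known.
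\end{theorem}
\begin{proof} Given in the Appendix.\end{proof}

If some $g\in\Gs(c)$ has finite moments and integrable derivatives of all orders, then for every $\beta$ the density $c$ belongs to $\Cs(\beta,R)$ for some $R$. Direct differentiation shows that this is the case for
\begin{itemize}\itemsep0pt
\item[$\cdot$] the non-degenerate Gaussian copula, with normal margins;
\item[$\cdot$] the non-degenerate Student copula, with $g$ the density of the coordinatewise inverse hyperbolic sine of a Student vector;
\item[$\cdot$] the Clayton copula with parameter $\vartheta>0$, with $G_j(x)=(1+e^{-x})^{-1/\vartheta}$;
\item[$\cdot$] the Gumbel copula, with $G_j(x)=\exp(-e^{-x})$.
\end{itemize}
For all of them, in any dimension, the error of $\hat c$ over the whole cube is $O(n^{-1/2+\varepsilon})$ for every $\varepsilon>0$.

The last result shows that a transformation fixed in advance may lose a power of $n$, whatever the bandwidths and the order of the kernel.

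\begin{proposition}\label{prop:fixed}
Let $c$ equal $2^{d-1}$ on $(0,\frac12)^d\cup(\frac12,1)^d$ and $0$ elsewhere. Then $\E\|\hat c-c\|=O(n^{-1/2})$. In contrast, let $K$ satisfy Assumption \ref{ass:K}, let $G\in\Ts$ have continuous densities, and put $G^h(x)=G(h_1x_1,\dots,h_dx_d)$. There is $a>0$ such that, for all $n$,
\[
\inf_{h_1,\dots,h_d>0}\E\|\hat c_{G^h}-c\|\ge a\,n^{-1/(d+2)}.
\]
\end{proposition}
\begin{proof} Given in the Appendix.\end{proof}

\section{Concluding remarks}\label{sec:ccl}

Whatever accuracy the kernel method can reach on some marginal scale can be reached, up to a constant, without knowing that scale. The only further loss is the one caused by not knowing the margins of the data. This is specific to copulas. In ordinary density estimation, the best transformation carries information on the margins that the data cannot supply, whereas a copula density has known margins to begin with.

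The results have limits. The estimator establishes what is statistically possible: it searches over exponentially many grids, its constants have not been optimised, and no claim is made about its behaviour in small samples. The benchmark does not include local log-quadratic fits, nearest-neighbour bandwidths, or bandwidth matrices with arbitrarily strong correlation. By Theorem \ref{thm:minimax}, none of these can improve on the worst-case rates of $\hat c$ over the classes $\Cs(\beta,R)$, but they may do better for particular copulas. A polynomial-time estimator satisfying Theorem \ref{thm:main}, and a version for time series, remain to be found.

\appendix
\section{Appendix}

The symbol $\lesssim$ denotes inequality up to a factor that depends only on $d$ and on $p$ or $K$, unless stated otherwise. The function $v_n$ is non-decreasing, concave and subadditive. It satisfies $v_n(t)\le t$ and $v_n(\lambda t)\le\max(\lambda,\sqrt\lambda)v_n(t)$. By subadditivity, for every density $g$ and every $j$,
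\begin{equation}\label{eq:marg}
n^{-1/2}\le\sum_Jv_n\Big(\int_Jg_j\Big)\le V_n(g).
\end{equation}
The Poincar\'e inequality of order $p+1$, applied on each cube $Z$, gives for every smooth function $g^\sharp$
\begin{equation}\label{eq:poinc}
B_p(g)\lesssim\|g-g^\sharp\|+\sum_{|\alpha|=p+1}\|\partial^\alpha g^\sharp\|.
\end{equation}

Six lemmas precede the proofs of the results. The first three are deterministic. They show that any scale can be traded for a dyadic grid with local models in $\Ds_p$.

\begin{lemma}\label{lem:turn}
Let $P$ be a polynomial of degree at most $p$ on $\R$ with values in a non-trivial real normed space. Then $P=\|P\|\gamma$, where $\gamma$ is a right-continuous curve on the unit sphere whose total variation is bounded by a constant depending only on $p$.
\end{lemma}
\begin{proof}
If $P\equiv0$, take $\gamma$ constant. Otherwise the values of $P$ span a space of dimension $m\le p+1$. By Auerbach's lemma, this space has a basis with $\max_i|a_i|\le\|\sum_ia_ie_i\|\le\sum_i|a_i|$. Write $P=\sum_iP_ie_i$ and $\eta_i=P_i/(\sum_kP_k^2)^{1/2}$, extended by right-continuity to the at most $p$ zeros of $P$. The derivative of $\eta_i$ has the sign of
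\[
P_i'\sum_kP_k^2-P_i\sum_kP_kP_k',
\]
a polynomial of degree at most $3p$. So $\eta_i$ has at most $4p+1$ monotone pieces and at most $p$ jumps. As $|\eta_i|\le1$, its variation is at most $10p+2$. The curve $\eta=\sum_i\eta_ie_i$ thus has variation at most $m(10p+2)$, and $\|\eta\|\ge m^{-1/2}$. Take $\gamma=\eta/\|\eta\|$, and note that $a\mapsto a/\|a\|$ is $2\sqrt m$-Lipschitz on $\{\|a\|\ge m^{-1/2}\}$.
\end{proof}

\begin{lemma}\label{lem:stab}
Let $g\in\Gs(c)$. Let $\tilde g$ be an integrable function that is a polynomial of degree at most $p$ on each cube $Z$.
\begin{enumerate}
\item[(i)] If $\bar g\in\Gs(c)$ has margins $\bar g_j$ with $\int_J\bar g_j=\int_Jg_j$ for all $j$ and $J$, then
\[
\|\bar g-\tilde g\|\lesssim\|g-\tilde g\|+\sum_j\|g_j-\bar g_j\|.
\]
\item[(ii)] One has
\[
\omega_n(c)\lesssim\|g-\tilde g\|+n^{-1/2}\sum_j\Big(1+\int_\R\sqrt{G_j(1-G_j)}\Big).
\]
\end{enumerate}
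\end{lemma}
\begin{proof}
Fix $j$, and view functions on $\R^d$ as functions of $x=x_j$ with values in $L_1(\R^{d-1})$. By (\ref{eq:g}), $g(x)=g_j(x)\Gamma(G_j(x))$, where $\Gamma$ does not depend on $g_j$ and $\|\Gamma(u)\|=1$ for almost every $u$. On an interval $J$, $\tilde g$ is a polynomial in $x$. Its coefficients belong to $L_1(\R^{d-1})$, because all norms on real polynomials of degree at most $p$ are equivalent. By Lemma \ref{lem:turn}, $\tilde g(x)=\|\tilde g(x)\|\gamma_J(x)$ on $J$.

Put $e_J=\int_J\|g(x)-\tilde g(x)\|\,dx$. Since $g_j(x)=\|g(x)\|$,
\begin{equation}\label{eq:norms}
\int_J\big|\,g_j(x)-\|\tilde g(x)\|\,\big|\,dx\le e_J.
\end{equation}
The substitution $u=G_j(x)$ and the triangle inequality then give
\begin{equation}\label{eq:a}
\int_{G_j(J)}\|\Gamma(u)-\gamma_J(G_j^{-1}(u))\|\,du=\int_J\|g(x)-g_j(x)\gamma_J(x)\|\,dx\le2e_J.
\end{equation}

(i) The margins can be changed one at a time, so suppose that only the $j$th margins differ. Then $\bar g(x)=\bar g_j(x)\Gamma(\bar G_j(x))$, and $\bar G_j=G_j$ at the integers. Let $\nu$ be the variation measure of $\gamma_J$, so that $\|\gamma_J(y)-\gamma_J(x)\|\le\nu((x,y])$ for $x<y$. If $t$ lies between $G_j^{-1}(u)$ and $\bar G_j^{-1}(u)$, then $u$ lies between $G_j(t)$ and $\bar G_j(t)$. By Fubini's theorem,
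\begin{equation}\label{eq:b}
\int_{G_j(J)}\|\gamma_J(G_j^{-1}(u))-\gamma_J(\bar G_j^{-1}(u))\|\,du\le\nu(\R)\sup_J|G_j-\bar G_j|\lesssim\|g_j-\bar g_j\|_J.
\end{equation}
Moreover,
\[
\int_J\|\bar g(x)-\tilde g(x)\|\,dx\le\int_{G_j(J)}\|\Gamma(u)-\gamma_J(\bar G_j^{-1}(u))\|\,du+\int_J\big|\,\bar g_j(x)-\|\tilde g(x)\|\,\big|\,dx.
\]
By (\ref{eq:norms})--(\ref{eq:b}), the right-hand side is $\lesssim e_J+\|g_j-\bar g_j\|_J$. Summing over $J$ proves (i).

(ii) Let $\Psi$ be the map that divides a function of $(x_i)_{i\ne j}$ by $\prod_{i\ne j}g_i(x_i)$ and then substitutes $x_i=G_i^{-1}(u_i)$. It is a linear contraction from $L_1(\R^{d-1})$ to $L_1((0,1)^{d-1})$, and $\Psi\Gamma(u)=c_j(u)$. Let $f$ be the right-continuous version of the curve equal to $\Psi\gamma_J(G_j^{-1}(u))$ on the interior of each $G_j(J)$. By (\ref{eq:a}), $\int\|c_j-f\|\le2\|g-\tilde g\|$. The measure $\nu_f$ gives mass $\lesssim1$ to the closure of each $G_j(J)$, jumps at the endpoints included. Therefore
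\[
\int\sqrt{u(1-u)}\,\nu_f(du)\lesssim\sum_J\sup_J\sqrt{G_j(1-G_j)}\le1+\int_\R\sqrt{G_j(1-G_j)},
\]
because $\sqrt{G_j(1-G_j)}$ has total variation $1$.
\end{proof}

\begin{lemma}\label{lem:grid}
For every $g\in\Gs(c)$ there is a grid $\pi$ such that
\[
\sum_{Q\in\pi}\Big\{\inf_{f\in\Ds_p}\|c-f\|_Q+v_n(C(Q))\Big\}+\frac{\sigma(\pi)}{\sqrt n}\lesssim B_p(g)+V_n(g).
\]
\end{lemma}
\begin{proof}
\emph{Step 1: polynomial margins.} Let $P_Z$ be a best approximation of $g$ on $Z$, and $\tilde g=\sum_ZP_Z\ind_Z$. Then $\|g-\tilde g\|=B_p(g)$ and $\|P_Z\|_Z\le2\int_Zg$. Put $w_{jJ}=\int_Jg_j$. On $J$, the $j$th margin of $\tilde g$ is a polynomial $q$ of degree at most $p$. Define $\bar g_j$ on $J$ as the multiple of $|q|$ that has integral $w_{jJ}$, or as the constant $w_{jJ}$ if $q\equiv0$. In both cases $\|g_j-\bar g_j\|_J\le2\|g_j-q\|_J$, whence $\|g_j-\bar g_j\|\le2B_p(g)$. Let $\bar g\in\Gs(c)$ have these margins. Lemma \ref{lem:stab}(i) gives
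\begin{equation}\label{eq:gbar}
\|\bar g-\tilde g\|\lesssim B_p(g).
\end{equation}

\emph{Step 2: the grid.} Call \emph{slabs} of the $j$th axis the closures of the intervals $G_j(J)$ with $w_{jJ}>0$. They cover $(0,1)$, and their lengths are the $w_{jJ}$. Starting from $(0,1]$, keep halving each interval of depth less than $L$ that is not contained in a slab. This defines $\pi_j$. Call an interval of $\pi_j$ good if it is contained in a slab, and bad otherwise.

A bad interval has length $2^{-L}$, which is of order $1/n$. If it overlaps a slab, it has an endpoint of that slab in its interior. Hence the bad intervals cover at most $\min(w_{jJ},2^{1-L})\lesssim v_n(w_{jJ})$ of each slab. By (\ref{eq:marg}), their total length is $\lesssim V_n(g)$. Their contribution to $\sigma(\pi)/\sqrt n$ is of the same order as their total length. As $C$ has uniform margins, the cells with a bad side have total mass $\lesssim V_n(g)$. Taking $f=0$ on these cells shows that they contribute $\lesssim V_n(g)$.

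The parent of a good interval, if there is one, has an endpoint of the corresponding slab in its interior. So a slab contains at most two good intervals of each length, and for each $a>0$,
\begin{equation}\label{eq:geom}
\sum_{I\text{ good in the slab}}(|I|/w_{jJ})^a\le\frac2{1-2^{-a}}.
\end{equation}
A slab containing a good interval has $w_{jJ}\ge2^{-L}$, so that $\sqrt{w_{jJ}/n}\lesssim v_n(w_{jJ})$. By (\ref{eq:geom}) with $a=1/2$ and (\ref{eq:marg}), the good intervals contribute $\lesssim V_n(g)$ to $\sigma(\pi)/\sqrt n$.

\emph{Step 3: the good cells.} Let $Q=\prod_jI_j$ have only good sides. Up to a null set, $Q'=\bar G^{-1}(Q)$ is a box inside a single cube $Z=\prod_jJ_j$, and the boxes of distinct cells are disjoint. On $J_j$, the function $\bar G_j$ has the form of $H_j$ in (\ref{eq:dict}). With $P=P_Z$, this defines an element of $\Ds_p$, and a change of variables gives
\[
\inf_{f\in\Ds_p}\|c-f\|_Q\le\|\bar g-\tilde g\|_{Q'},\qquad v_n(C(Q))\le v_n(\|P_Z\|_{Q'})+\|\bar g-\tilde g\|_{Q'}.
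\]
In view of (\ref{eq:gbar}), it remains to bound the sum of the terms $v_n(\|P_Z\|_{Q'})$.

For a univariate polynomial $q$ of degree at most $p$ and a subinterval $J'$ of $J$, rescaling and equivalence of norms give
\[
\|q\|_J\lesssim|J'|^{-p}\sup_{J'}|q|\lesssim|J'|^{-p-1}\|q\|_{J'}.
\]
Applied to $\bar g_j$, this shows that the $j$th side of $Q'$ has length $\lesssim(|I_j|/w_{jJ_j})^{1/(p+1)}$. Also $\sup_Z|P_Z|\lesssim\int_Zg$. Hence
\[
v_n(\|P_Z\|_{Q'})\lesssim v_n\Big(\int_Zg\Big)\prod_j(|I_j|/w_{jJ_j})^{1/(2p+2)}.
\]
Summing over the cells attached to $Z$ by (\ref{eq:geom}), and then over $Z$, gives $\lesssim V_n(g)$.
\end{proof}

The next lemma separates the effect of ranking into a small $L_1$-perturbation and a term that behaves like sampling noise.

\begin{lemma}\label{lem:ranks}
For each half of the sample there are, on an enlarged probability space, a $\sigma$-field $\mathcal F$ and $\mathcal F$-measurable functions $c^*$ and $c^\zeta$ such that:
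\begin{enumerate}
\item[(i)] given $\mathcal F$, the $Y_i$ are i.i.d.\ with density $c^*$;
\item[(ii)] $0\le c^\zeta\le2^dc$, and $\E\exp\{\int\varphi\,(c^\zeta-c)\}\le\exp\{4^dN^{-1}\int\varphi^2c\}$ for every bounded non-random $\varphi$;
\item[(iii)] $\tau_n:=\E\|c^*-c^\zeta\|+n^{-1/2}\lesssim\omega_n(c)+n^{-1/2}$.
\end{enumerate}
When the $U_i$ are used in place of the $Y_i$, (i) and (ii) hold with $c^*=c^\zeta=c$, and $\tau_n=n^{-1/2}$.
\end{lemma}
\begin{proof}
The last assertion is clear. Given the reference groups, let $\mathsf k_j(u,y)$ be the density of $Y_{ij}$ at $y$ when $U_{ij}=u$. Let $\mathsf K_j$ be the corresponding Markov operator, acting on the $j$th variable, and set $c^*=\mathsf K_1\cdots\mathsf K_dc$. The function $w_j(y)=\int\mathsf k_j(u,y)\,du$ is constant on $(t_{k-1},t_k]$, with value
\[
w_{jk}=(N+1)(W_{jk}-W_{j,k-1})/b_k,\qquad\text{and}\qquad \E w_{jk}=1.
\]
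Let $\mathsf D_j$ denote multiplication by $w_j(y_j)$.

\emph{Step 1: comparison of $c^*$ with $c\prod_jw_j$.} Operators with different indices commute and are independent. The $\mathsf K_j$ are contractions, and the $w_j$ are non-negative with mean one. Replacing $\mathsf K_j$ by $\mathsf D_j$ one index at a time therefore gives
\[
\E\Big\|c^*-c\prod_jw_j\Big\|\le\sum_j\E\|(\mathsf K_j-\mathsf D_j)c\|.
\]
Since $(\mathsf K_j-\mathsf D_j)c$ has section $\int\mathsf k_j(u,y)\{c_j(u)-c_j(y)\}\,du$ at $y$, the $j$th term is at most $\E\|c_j(U)-c_j(Y)\|$, where $(U,Y)=(U_{ij},Y_{ij})$. Both $U$ and $Y$ are uniform. Hence, for any curve $f$ as in the definition of $\omega_n$,
\[
\E\|c_j(U)-c_j(Y)\|\le2\int\|c_j-f\|+2\int\P(U\le t<Y)\,\nu_f(dt),
\]
where the equality $\P(U\le t<Y)=\P(Y\le t<U)$ has been used.

Suppose $t\le1/2$ and $t\in(t_{k-1},t_k]$. The event $Y>t$ forces $U>W_{j,k-1}$, so
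\[
\P(U\le t<Y)\le t-t_{k-1}+\E|W_{j,k-1}-t_{k-1}|.
\]
The variable $W_{j,k-1}$ has mean $t_{k-1}$ and variance at most $t/N$. If $k=1$, then $t-t_0\le\sqrt{t/N}$. If $k\ge2$, then $t>k(k-1)/\{2(N+1)\}$, and so $t-t_{k-1}\le k/(N+1)\le2\sqrt{t/N}$. The probability is thus at most $3\sqrt{t/N}$. The case $t>1/2$ is symmetric. It follows that $\E\|c^*-c\prod_jw_j\|\lesssim\omega_n(c)$.

\emph{Step 2: bounded independent weights.} For each $j$, the spacings $W_{jk}-W_{j,k-1}$ are Dirichlet with parameters $b_k$. Multiplying them by an independent Gamma$(N+1)$ variable gives independent Gamma$(b_k)$ variables $\Gamma_{jk}$, and $\E|w_{jk}-\Gamma_{jk}/b_k|\le N^{-1/2}$.

The mean central limit theorem is used next. For a standardised sum of $b$ i.i.d.\ variables, it bounds the $L_1$-distance between the distribution function and $\Phi$ by $b^{-1/2}$ times the standardised third absolute moment (Goldstein, 2010). Apply it to exponential variables and to Rademacher variables, and use the quantile coupling. This yields a function $\zeta_{jk}$ of $\Gamma_{jk}$ such that $\zeta_{jk}-1$ is distributed as the average of $b_k$ independent Rademacher variables, and $\E|\zeta_{jk}-\Gamma_{jk}/b_k|\lesssim1/b_k$. The $\zeta_{jk}$ are independent and lie in $[0,2]$.

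Let $\zeta_j=\zeta_{jk}$ on $(t_{k-1},t_k]$, and $c^\zeta(y)=c(y)\prod_j\zeta_j(y_j)$. Let $\mathcal F$ be generated by the reference groups and the Gamma variables, so that (i) holds. By independence across $j$ and uniformity of the margins of $c$,
\[
\E\Big\|c\prod_jw_j-c^\zeta\Big\|\le\sum_{j,k}\frac{b_k}{N+1}\,\E|w_{jk}-\zeta_{jk}|\lesssim\frac MN+N^{-1/2}\lesssim n^{-1/2}.
\]
With Step 1, this proves (iii).

\emph{Step 3: the exponential bound.} Write $\int\varphi\,(c^\zeta-c)=\sum_j\sum_ka_{jk}(\zeta_{jk}-1)$, where $a_{jk}$ is the integral of $\varphi c\prod_{i<j}\zeta_i$ over $\{t_{k-1}<y_j\le t_k\}$. This set has $C$-measure $b_k/(N+1)$, so the Cauchy--Schwarz inequality gives
\[
\sum_ka_{jk}^2/b_k\le4^{j-1}N^{-1}\int\varphi^2c.
\]
As $\E\exp\{a(\zeta_{jk}-1)\}\le\exp\{a^2/(2b_k)\}$, integrating out $\zeta_d,\dots,\zeta_1$ in turn proves (ii).
\end{proof}

\begin{lemma}\label{lem:local}
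For every $\theta=(p,\pi)$,
\[
\E\|\hat f_\theta-c\|\lesssim\sum_{Q\in\pi}\Big\{\inf_{f\in\Ds_p}\|c-f\|_Q+v_n(C(Q))\Big\}+\tau_n.
\]
\end{lemma}
\begin{proof}
Let $\xi_Q=\sup_{A\in\As_{p,Q}}|\mu(A)-C(A)|$, and take $f\in\Ds_{p,Q}$. Integrating over the parts of $Q$ where $\hat f_{p,Q}>f$ and where $f>\hat f_{p,Q}$ gives
\[
\|\hat f_{p,Q}-f\|_Q\le2\delta_Q(\hat f_{p,Q})+2\delta_Q(f)\le4\delta_Q(f)+2|Q|/n.
\]
Since $\delta_Q(f)\le\|c-f\|_Q+\xi_Q$, it follows that
\begin{equation}\label{eq:yat}
\|\hat f_{p,Q}-c\|_Q\le5\inf_{f\in\Ds_p}\|c-f\|_Q+4\xi_Q+2|Q|/n.
\end{equation}

For $x\ge0$, the integral $\int_0^x|q|$ is the maximum of $\sum_{i=0}^p|\int_{z_i}^{z_{i+1}}q|$ over $0=z_0\le\dots\le z_{p+1}=x$, and a similar formula holds for $x<0$. By the Tarski--Seidenberg theorem, $f(u)$ in (\ref{eq:dict}) is therefore a semi-algebraic function of $u$ and the parameters jointly. The sections of a semi-algebraic set form a Vapnik--Chervonenkis class (Stengle and Yukich, 1989). So the VC dimension of $\As_{p,Q}$ is bounded in terms of $d$ and $p$ only. Consequently, for any probability measure $\Pi$, the $L_2(\Pi)$-covering number of $\As_{p,Q}$ at radius $\varepsilon\,\Pi(Q)^{1/2}$ is at most a fixed polynomial in $1/\varepsilon$.

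Two maximal inequalities now apply: Dudley's entropy bound for sub-Gaussian processes, and its version for empirical processes, here with envelope $\ind_Q$ (van der Vaart and Wellner, 1996, Corollary 2.2.8 and Theorems 2.6.4 and 2.14.1). By Lemma \ref{lem:ranks}(ii), the process $A\mapsto\int_A(c^\zeta-c)$ is sub-Gaussian for a constant multiple of $N^{-1/2}$ times the $L_2(C)$-distance. The two inequalities, combined with the trivial bounds by the masses of $Q$, give
\[
\E\sup_A\Big|\int_A(c^\zeta-c)\Big|\lesssim v_n(C(Q)),\qquad\E\Big[\sup_A\Big|\mu(A)-\int_Ac^*\Big|\ \Big|\ \mathcal F\Big]\lesssim v_n\Big(\int_Qc^*\Big).
\]
Moreover $v_n(\int_Qc^*)\le2^dv_n(C(Q))+\|c^*-c^\zeta\|_Q$. Therefore
\[
\E\xi_Q\lesssim v_n(C(Q))+\E\|c^*-c^\zeta\|_Q.
\]
Insert this in (\ref{eq:yat}) and sum over $Q\in\pi$.
\end{proof}

A single union bound over all grids would be too crude for the selection step. The last lemma treats each depth separately, on the part of the cube where that depth is used.

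\begin{lemma}\label{lem:select}
For every $\theta$, $\E\|\hat f_{\hat\theta}-c\|\lesssim\E\|\hat f_\theta-c\|+\pen(\theta)+\tau_n$, with an absolute constant.
\end{lemma}
\begin{proof}
Condition on the training half, so that the $\hat f_\theta$ are fixed. Let $c^*$ and $c^\zeta$ refer to the validation half. The main task is to find a random variable $\Omega\ge0$, with $\E\Omega\lesssim\tau_n$, such that
\begin{equation}\label{eq:dev}
\Big|\int s_{\theta\theta'}\,d(\mu'-C)\Big|\le\pen(\theta)+\pen(\theta')+\Omega\qquad\text{for all }\theta,\theta'.
\end{equation}

\emph{Step 1: decomposition by depth.} Let $\theta=(p,\pi)$ and $\theta'=(p',\pi')$. Each point lies in one cell of $\pi$ and one cell of $\pi'$. For $0\le\ell\le L$, let $E_\ell$ be the set of points for which the largest depth among the sides of these two cells is $\ell$. Put $\varphi_\ell=s_{\theta\theta'}\ind_{E_\ell}$. The set $E_\ell$ is covered by the sets $\{y_j\in I\}$ with $I\in\pi_j\cup\pi_j'$ of depth $\ell$, and each of these has $C$-measure $2^{-\ell}$. Hence
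\begin{equation}\label{eq:mass}
\sum_\ell2^{\ell/2}C(E_\ell)\le\sigma(\pi)+\sigma(\pi').
\end{equation}

Each $\pi_j$ is the set of leaves of a binary tree of dyadic intervals. Let $\theta|\ell$ consist of $p$ and of the nodes of depth at most $\ell$ in the $d$ trees, each marked as a leaf or not. Then $E_\ell$ and $\varphi_\ell$ depend on $(\theta,\theta')$ only through $(\theta|\ell,\theta'|\ell)$. Let $D_\ell(\theta)$ be $p+1$ plus the number of nodes in $\theta|\ell$. Generating the marks by fair coin tosses shows that $\sum2^{-D_\ell(\theta)}\le1$, the sum being over the distinct values of $\theta|\ell$.

In one tree, let $\sigma_{\rm all}$ and $\sigma_{\rm leaf}$ be the sums of $|I|^{1/2}$ over all nodes and over the leaves. Then $\sigma_{\rm all}=1+\sqrt2(\sigma_{\rm all}-\sigma_{\rm leaf})$, so that $\sigma_{\rm all}\le(2+\sqrt2)\sigma_{\rm leaf}$. Since $\sum_{\ell\ge0}2^{-\ell/2}=2+\sqrt2$ and $(2+\sqrt2)^2<12$,
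\begin{equation}\label{eq:code}
\sum_\ell2^{-\ell/2}D_\ell(\theta)\le12\{p+1+\sigma(\pi)\}.
\end{equation}

\emph{Step 2: proof of (\ref{eq:dev}).} Put
\[
T(\varphi)=\int\varphi\,d\mu'-\int\varphi c^*+\int\varphi\,(c^\zeta-c),\qquad\lambda_\ell=(2^\ell N)^{1/2}\le N.
\]
Use the inequality $e^x\le1+x+x^2$ for $|x|\le1$, conditionally on $\mathcal F$, and then Lemma \ref{lem:ranks}(ii). This shows that the variables
\[
\Upsilon=\exp\Big\{\pm\lambda_\ell T(\varphi_\ell)-2^\ell\int_{E_\ell}(c^*+4^dc)\Big\}
\]
have expectation at most $1$. Define
\[
\Xi=\log\Big(1+\sum2^{-\ell-2-D_\ell(\theta)-D_\ell(\theta')}\,\Upsilon\Big),
\]
where the sum is over $\ell$, the two signs, and the distinct pairs $(\theta|\ell,\theta'|\ell)$. Then $\Xi\ge0$, and $\E\Xi\le\log2$ by Jensen's inequality. Each term of the sum is at most $e^\Xi$. So, for all $\theta$, $\theta'$ and $\ell$,
\[
|T(\varphi_\ell)|\le\frac{2^{\ell/2}}{\sqrt N}\int_{E_\ell}(c^*+4^dc)+\frac{2^{-\ell/2}}{\sqrt N}\{D_\ell(\theta)+D_\ell(\theta')+\ell+2+\Xi\}.
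\]
Now $c^*\le2^dc+|c^*-c^\zeta|$ and $2^{\ell/2}\le\sqrt N$. Also, the left-hand side of (\ref{eq:dev}) is at most $\sum_\ell|T(\varphi_\ell)|+\|c^*-c^\zeta\|$. Sum over $\ell$, using (\ref{eq:mass}), (\ref{eq:code}) and $2^d+4^d+12\le4^{d+1}$. This gives (\ref{eq:dev}) with
\[
\Omega=2\|c^*-c^\zeta\|+N^{-1/2}\sum_{\ell\ge0}2^{-\ell/2}(\ell+2+\Xi).
\]
Since $N^{-1/2}\le\pen(\theta)$, the mean of $\Omega$ is at most an absolute multiple of $\tau_n+\pen(\theta)$.

\emph{Step 3: conclusion.} By (\ref{eq:dev}), $\crit(\theta)\le\|\hat f_\theta-c\|+2\pen(\theta)+\Omega$. With $s=s_{\hat\theta\theta}=-s_{\theta\hat\theta}$,
\[
\|\hat f_{\hat\theta}-\hat f_\theta\|\le\Big|\int s\hat f_{\hat\theta}-\int s\,d\mu'\Big|+\Big|\int s\hat f_\theta-\int s\,d\mu'\Big|\le\crit(\hat\theta)+\crit(\theta)\le2\crit(\theta),
\]
because the penalties cancel. Thus $\|\hat f_{\hat\theta}-c\|\le3\|\hat f_\theta-c\|+4\pen(\theta)+2\Omega$. Take expectations.
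\end{proof}

\subsection*{Proof of Proposition \ref{prop:kernel}}

Let $\mathcal E=\E\|\hat g-g\|$. By Jensen's inequality, $\|g-K*g\|\le\mathcal E$, and so $\E\|\hat g-K*g\|\le2\mathcal E$.

\emph{The term $B_p$.} The argument is one of Fourier division, as in Shapiro (1968). Let $\chi$ be smooth, compactly supported and equal to $1$ near the origin. Let $\phi_g$ be the Fourier transform of $g$, and let $g^\sharp$ have Fourier transform $\chi\phi_g$. Choose a smooth $\chi_0\ge0$ supported in $\{\chi=1\}$, with $\chi_0(0)>0$. Then
\[
1-\chi=(1-\kappa)\cdot\frac{(1-\chi)\,\overline{(1-\kappa)}}{|1-\kappa|^2+\chi_0}.
\]
The denominator never vanishes, and equals $1$ plus the Fourier transform of an integrable function. By Wiener's lemma, its reciprocal has the same form. Thus $g-g^\sharp$ is the convolution of $g-K*g$ with a fixed finite measure, and $\|g-g^\sharp\|\lesssim\mathcal E$.

Take $p+1=(r+1)(d+2)$. Near the origin, the derivatives of $1/(1-\kappa)$ of order at most $d+1$ are $O(|\xi|^{-r(d+2)})$. For $|\alpha|=p+1$, the function $\xi^\alpha\chi(\xi)/(1-\kappa(\xi))$ is therefore $d+1$ times continuously differentiable, with compact support. So it is the Fourier transform of an integrable function. It follows that $\|\partial^\alpha g^\sharp\|\lesssim\|g-K*g\|\le\mathcal E$. By (\ref{eq:poinc}), $B_p(g)\lesssim\mathcal E$.

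\emph{The bound $n^{-1/2}\lesssim\mathcal E$.} Fix $\xi$ with $\kappa(\xi)\notin\{0,1\}$. If $|\phi_g(\xi)|\ge1/2$, then $\|g-K*g\|\ge|1-\kappa(\xi)|/2$. Otherwise, let $\Delta$ be the difference at $\xi$ between the empirical characteristic function and $\phi_g$. Then $\E|\Delta|^2\ge3/(4n)$ and $\E|\Delta|^4\lesssim n^{-2}$, so H\"older's inequality gives $\E|\Delta|\gtrsim n^{-1/2}$. It remains to note that $\|\hat g-K*g\|\ge|\kappa(\xi)\Delta|$.

\emph{The term $V_n$.} There is a ball $\mathcal B$ on which $|K|$ is bounded away from zero. The number $b$ of indices $i$ with $x-S_i\in\mathcal B$ is binomial, with success probability $m(x)=\P(x-S_1\in\mathcal B)$. By H\"older's inequality,
\[
\E\sqrt b\ge(\E b)^{3/2}(\E b^2)^{-1/2}\ge nv_n(m(x))/\sqrt2.
\]
Let the $\epsilon_i$ be independent Rademacher variables. Khintchine's inequality and desymmetrisation give
\[
v_n(m(x))\lesssim\frac1n\,\E\Big|\sum_i\epsilon_iK(x-S_i)\Big|\le2\,\E|\hat g(x)-K*g(x)|+\frac{|K*g(x)|}{\sqrt n}.
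\]
Hence $\int v_n(m(x))\,dx\lesssim\mathcal E+n^{-1/2}\lesssim\mathcal E$. Divide each $Z$ into a fixed number of congruent subcubes $z$ whose diameter is less than the radius of $\mathcal B$. If $x_0$ is the centre of $\mathcal B$, then $m(x)\ge\int_zg$ for $x\in x_0+z$. By subadditivity, $\int v_n(m(x))\,dx\gtrsim V_n(g)$. \qed

\subsection*{Proof of Proposition \ref{prop:upper}}

By (\ref{eq:marg}), $\rho_{n,p}(c)\ge n^{-1/2}$. As the loss never exceeds $2$, one may assume that $n\ge\max(p,2d+2)$. Take $g\in\Gs(c)$, let $\pi$ be the grid of Lemma \ref{lem:grid}, and put $\theta=(p,\pi)$. Lemmas \ref{lem:select}, \ref{lem:local} and \ref{lem:grid} give
\[
\E\|\hat f_{\hat\theta}-c\|\lesssim B_p(g)+V_n(g)+\tau_n.
\]
Since $c$ is a copula density, $\|\hat c-c\|\le2\|\hat f_{\hat\theta}-c\|+1/n$, and likewise for $\hat c^\circ$. Take the infimum over $g$, and bound $\tau_n$ by Lemma \ref{lem:ranks}. \qed

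\subsection*{Proof of Proposition \ref{prop:price}}

Let $\eta=n^{-1/2}\le1/2$, and $H(x)=x+\eta\sin(2\pi x)/(2\pi)$. Consider the two densities on the unit cube
\[
c^{(0)}(u)=1+\tfrac12\cos(2\pi ku_1)\cos(2\pi u_2)\qquad\text{and}\qquad H'(u_1)\,c^{(0)}(u).
\]
The first is a copula density. The second has first margin $H$, and its other margins are uniform because $k\ge2$. Its copula density is therefore $c^{(1)}(u)=c^{(0)}(H^{-1}(u_1),u_2,\dots,u_d)$.

The $\chi^2$-divergence of the second density from the first is $\eta^2/2$. For $n$ observations it is at most $e^{1/2}-1<1$, so the total variation distance is at most $1/2$. By Le Cam's two-point inequality, any estimator has risk at least $\|c^{(1)}-c^{(0)}\|/4$ under one of the two distributions. Substituting $u_1=H(x)$,
\[
\|c^{(1)}-c^{(0)}\|\gtrsim\int_{1/8}^{3/8}\big|\sin\{\pi k(x+H(x))\}\big|\,\big|\sin\{\tfrac12k\eta\sin(2\pi x)\}\big|\,dx\gtrsim k\eta.
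\]
Indeed, the second factor is $\gtrsim k\eta$ because $k\eta\le1$, and the phase of the first has derivative between $3\pi k/2$ and $5\pi k/2$.

Both copula densities are bounded by $3/2$. Their derivatives are $\lesssim k$ in $u_1$ and $\lesssim1$ in the other variables. Thus $\omega_n\lesssim k\eta$. For $h\le1$, take $G_1(x)=\Phi(hx/k)$ and $G_j(x)=\Phi(hx)$ for $j\ge2$. Then $\|g-K*g\|\lesssim\sum_j\|\partial_jg\|\lesssim h$. Moreover,
\[
\E\|\hat g-K*g\|\le n^{-1/2}\int(K^2*g)^{1/2}\lesssim\{k/(nh^d)\}^{1/2},
\]
by the Cauchy--Schwarz inequality with the weight $(1+h|(x_1/k,x_2,\dots,x_d)|)^{d+1}$. Choose $h=(k/n)^{1/(d+2)}$. \qed

\subsection*{Proof of Theorem \ref{thm:minimax}}

Constants may now depend on $\beta$ and $R$. Let $g$ be as in the definition of $\Cs(\beta,R)$. For $h\le1$, the density $g^h(x)=h^dg(hx)$ belongs to $\Gs(c)$. By the equivalence between $K$-functionals and moduli of smoothness (Johnen and Scherer, 1977), there is a smooth $g^\sharp$ with
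\[
\|g-g^\sharp\|+h^s\sum_{|\alpha|=s}\|\partial^\alpha g^\sharp\|\lesssim\sup_{|t|\le h}\|\Delta_t^sg\|\lesssim h^\beta.
\]
After rescaling, (\ref{eq:poinc}) gives $B_{s-1}(g^h)\lesssim h^\beta$. Let $m_Z=(1+h|z|)^{d+1}$, where $z$ is the centre of $Z$. By the moment condition,
\[
V_n(g^h)\le n^{-1/2}\Big(\sum_Zm_Z\int_Zg^h\Big)^{1/2}\Big(\sum_Zm_Z^{-1}\Big)^{1/2}\lesssim(nh^d)^{-1/2}.
\]
Markov's inequality and $d+1>2$ give $\int\sqrt{G_j(1-G_j)}\lesssim1$. So Lemma \ref{lem:stab}(ii), applied to $g^h$, yields
\[
\omega_n(c)\lesssim h^\beta+n^{-1/2}h^{-1}\le h^\beta+(nh^d)^{-1/2},
\]
where $d\ge2$ has been used. The upper bound follows from Proposition \ref{prop:upper} with $p=s-1$ and $h=n^{-1/(2\beta+d)}$.

The lower bound is the usual one, with perturbations that preserve the margins. Let $\psi$ be a smooth, compactly supported density equal to $1/2$ on $[0,1]$. Let $\chi\not\equiv0$ be smooth and supported in $(0,1)$, with $\int\chi=0$. For $m=\lceil n^{1/(2\beta+d)}\rceil$, a small fixed $a>0$ and signs $\epsilon_k$, put
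\[
g_\epsilon(x)=\prod_j\psi(x_j)+am^{-\beta}\sum_{k\in\{0,\dots,m-1\}^d}\epsilon_k\prod_j\chi(mx_j-k_j).
\]
The differences $\Delta_t^s$ of the second term have norm $\lesssim m^{-\beta}\min(1,m|t|)^s\le|t|^\beta$. So the copula densities of the $g_\epsilon$ lie in $\Cs(\beta,R)$ for $R$ large. All margins of all the $g_\epsilon$ equal $\psi$. Hence one fixed $L_1$-isometry maps each $g_\epsilon$ to its copula density, and the two estimation problems are equivalent. The perturbations have disjoint supports. Changing one sign moves $g_\epsilon$ by a multiple of $am^{-\beta-d}$ in $L_1$, and the corresponding $\chi^2$-divergence is $\lesssim a^2m^{-2\beta-d}\le a^2/n$. Assouad's lemma (Tsybakov, 2009, Section 2.7.2) gives a maximal risk $\gtrsim m^{-\beta}$. \qed

\subsection*{Proof of Proposition \ref{prop:fixed}}

The uniform density on $[0,1)^d\cup[1,2)^d$ belongs to $\Gs(c)$. It has $B_0=0$ and $V_n\le\sqrt{2/n}$. Each curve $c_j$ is constant apart from one jump, so $\omega_n(c)\lesssim n^{-1/2}$. Proposition \ref{prop:upper} gives the first assertion.

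For the second, constants may depend on $G$. Translations do not change the estimator, so assume $G_j(0)=1/2$. The transformed density $g^h$ is then supported on the positive and negative orthants. Again by translation invariance, Proposition \ref{prop:kernel} may be applied with unit cubes centred at the integer points.

Consider a segment $\{|x_j|<1/2\}$ on which the other coordinates are fixed and positive. The density $g^h$ vanishes on its left half. The $L_1$-norm of a polynomial of degree at most $p$ on the right half is $\lesssim$ its norm on the left half. Hence the integral of $g^h$ over the segment is $\lesssim$ its $L_1$-distance to any such polynomial. Integrating over the other coordinates,
\[
B_p(g^h)\gtrsim G_j(h_j/2)-\tfrac12\gtrsim\min(1,h_j)\qquad\text{for every }j.
\]
Next, the restriction of $g^h$ to $\prod_j[0,1/h_j]$ has a fixed positive mass, and gives mass $\lesssim\prod_jh_j$ to each cube. As $v_n(t)/t$ is non-increasing, $V_n(g^h)\gtrsim\min\{1,(n\prod_jh_j)^{-1/2}\}$. With $\bar h=\max_jh_j$, the risk is therefore
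\[
\gtrsim\min(1,\bar h)+\min\{1,(n\bar h^d)^{-1/2}\}\ge n^{-1/(d+2)}.
\]
\qed

\section*{References}
\small
\setlength{\parskip}{2pt}

Akakpo, N. (2012). Adaptation to anisotropy and inhomogeneity via dyadic piecewise polynomial selection. \emph{Math. Methods Statist.} 21, 1--28.

Autin, F., Le Pennec, E. and Tribouley, K. (2010). Thresholding methods to estimate copula density. \emph{J. Multivariate Anal.} 101, 200--222.

Baraud, Y. (2011). Estimator selection with respect to Hellinger-type risks. \emph{Probab. Theory Related Fields} 151, 353--401.

Chagny, G., Lalo\"e, T. and Servien, R. (2019). Multivariate adaptive warped kernel estimation. \emph{Electron. J. Stat.} 13, 1759--1789.

Charpentier, A., Fermanian, J.-D. and Scaillet, O. (2007). The estimation of copulas: theory and practice. In \emph{Copulas: From Theory to Application in Finance}. Risk Books.

Devroye, L. and Gy\"orfi, L. (1985). \emph{Nonparametric Density Estimation: The $L_1$ View}. Wiley.

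Devroye, L. and Lugosi, G. (1997). Nonasymptotic universal smoothing factors, kernel complexity and Yatracos classes. \emph{Ann. Statist.} 25, 2626--2637.

Devroye, L. and Lugosi, G. (2000). Variable kernel estimates: on the impossibility of tuning the parameters. In \emph{High Dimensional Probability II}. Birkh\"auser.

Devroye, L. and Lugosi, G. (2001). \emph{Combinatorial Methods in Density Estimation}. Springer.

Ditzian, Z. and Totik, V. (1987). \emph{Moduli of Smoothness}. Springer.

Donoho, D.L. (1997). CART and best-ortho-basis: a connection. \emph{Ann. Statist.} 25, 1870--1911.

Geenens, G., Charpentier, A. and Paindaveine, D. (2017). Probit transformation for nonparametric kernel estimation of the copula density. \emph{Bernoulli} 23, 1848--1873. arXiv:1404.4414.

Genest, C., Masiello, E. and Tribouley, K. (2009). Estimating copula densities through wavelets. \emph{Insurance Math. Econom.} 44, 170--181.

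Gijbels, I. and Mielniczuk, J. (1990). Estimating the density of a copula function. \emph{Comm. Statist. Theory Methods} 19, 445--464.

Goldstein, L. (2010). Bounds on the constant in the mean central limit theorem. \emph{Ann. Probab.} 38, 1672--1689.

Hjort, N.L. and Jones, M.C. (1996). Locally parametric nonparametric density estimation. \emph{Ann. Statist.} 24, 1619--1647.

Johnen, H. and Scherer, K. (1977). On the equivalence of the $K$-functional and moduli of continuity and some applications. \emph{Lecture Notes in Math.} 571, 119--140.

Nagler, T. (2018). kdecopula: an R package for the kernel estimation of bivariate copula densities. \emph{J. Stat. Softw.} 84(7).

Nagler, T. and Czado, C. (2016). Evading the curse of dimensionality in nonparametric density estimation with simplified vine copulas. \emph{J. Multivariate Anal.} 151, 69--89.

Ruppert, D. and Cline, D.B.H. (1994). Bias reduction in kernel density estimation by smoothed empirical transformations. \emph{Ann. Statist.} 22, 185--210.

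Shapiro, H.S. (1968). A Tauberian theorem related to approximation theory. \emph{Acta Math.} 120, 279--292.

Sklar, A. (1959). Fonctions de r\'epartition \`a $n$ dimensions et leurs marges. \emph{Publ. Inst. Statist. Univ. Paris} 8, 229--231.

Stengle, G. and Yukich, J.E. (1989). Some new Vapnik--Chervonenkis classes. \emph{Ann. Statist.} 17, 1441--1446.

Tsybakov, A.B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.

van der Vaart, A.W. and Wellner, J.A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.

Wand, M.P., Marron, J.S. and Ruppert, D. (1991). Transformations in density estimation. \emph{J. Amer. Statist. Assoc.} 86, 343--353.

Wen, K. and Wu, X. (2020). Transformation-kernel estimation of copula densities. \emph{J. Bus. Econom. Statist.} 38, 148--164.

Yatracos, Y.G. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. \emph{Ann. Statist.} 13, 768--774.

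\end{document}
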